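\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\GEN}{\mathbb{GEN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ev}{ev}

\title[Tractable Hierarchies Beyond Sum of Squares]{Tractable Hierarchies Beyond Sum of Squares on the Boolean Hypercube}
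\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how strong a hierarchy of nonnegativity certificates on the Boolean
hypercube can be if we only require it to be \emph{tractable}, meaning that one
can optimize over its cones in polynomial time. For problems with equality
constraints we show that every polynomial-time convex relaxation that is sound
and monotone in the constraints is dominated by a tractable cone that does not
depend on the instance. For systems of bounded degree and polynomial bit size,
constant-degree refutations with coefficients of size $2^{n^{O(1)}}$ in tractable
hierarchies have exactly the power of monotone polynomial-time tests. In
particular, there is a tractable hierarchy, invariant under all symmetries of the
hypercube, that strictly contains \emph{Sum of Squares (SOS)}. At constant degree
it refutes every unsatisfiable 3XOR system and every linear system without
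integer solutions. Moreover, every constraint satisfaction problem in
$\mathrm P$ is decided at a constant level of some tractable hierarchy. Our cones
are accessed through lattice basis reduction and the ellipsoid method, and the
certificates have exponentially large coefficients. In an oracle model we prove
that convexity forces coefficients of size $2^{\Omega(n^{1/4})}$.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Binary Constrained Polynomial Optimization Problem (BCPOP)} we are
given real polynomials $f,g_1,\dots,g_m$ and want to compute
\[
  \min f(x)\quad\text{subject to}\quad g_1(x),\dots,g_m(x)\ge 0,\qquad x\in\{0,1\}^n .
\]
The usual way to prove that the minimum is at least $\lambda$ is to write
$f-\lambda=s_0+\sum_i s_ig_i$ on the hypercube, with the $s_i$ taken from a
\emph{ground set} of nonnegative polynomials. Bounding the degree gives a
hierarchy of convex programs. The ground set is fixed before the instance is
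known, and it has to be simple enough to optimize over.

Sums of squares give the \emph{SOS} hierarchy \cite{Las01,Par00}, which is solved
by semidefinite programming. Nonnegative juntas give the \emph{Sherali Adams
(SA)} hierarchy \cite{SA90}. Sums of binomial squares give \emph{SDSOS}
\cite{AM14}, and sums of nonnegative circuit polynomials give \emph{SONC}
\cite{IdW16,DKW18}. A star denotes the Schm\"udgen-like version of a hierarchy,
in which products of constraints may be used.

The SONC cone is not contained in the SOS cone, so one could hope that it
certifies bounds that SOS cannot. Kurpisz and de Wolff \cite{KdW19} showed that
this hope fails on the hypercube. There SDSOS$^*$, SONC$^*$ and SA$^*$ are
polynomially equivalent, and SOS$^*$ contains all of them. They also considered an
arbitrary ground set $\GEN$ and identified the bottom of the resulting order:
SA$^*$ is contained in every Schm\"udgen-like hierarchy that is exact at degree
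$O(n)$. This paper is about the top of the order. How much can a ground set
certify if it has to remain tractable?

Several results suggest that SOS is the limit. For approximating maximum
constraint satisfaction problems, linear programs of polynomial size are no
stronger than SA \cite{CLRS16}, and semidefinite programs of polynomial size are
no stronger than SOS \cite{LRS15}. Small semidefinite lifts that respect the
symmetries of the hypercube reduce to SOS as well \cite{FSP15}. On the other hand,
SOS misses very simple polynomial-time reasoning. It needs degree $\Omega(n)$ to
refute $2\sum_i x_i=n$ for odd $n$ \cite{Gri01a} and to refute some systems of
linear equations over $\F_2$ \cite{Gri01b,Sch08}. It needs linearly many levels
for every valued constraint language that violates the bounded width condition
\cite{TZ18}. Algorithms that get past these barriers use linear algebra over
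$\Z$ or over a finite field, sometimes next to a convex program; see e.g.,
\cite{BGWZ20,BHZ26,KLM26}. It is natural to suspect that such reasoning is out of
reach for any single efficient convex relaxation. We show that it is not.

\subsection*{Our Results}

We call a hierarchy \emph{tractable} if its unconstrained bound of degree $2d$
can be computed to accuracy $\eps$ in time polynomial in $n^d$, the input length
and $\log(1/\eps)$. We compare hierarchies as in \cite{KdW19}: one
\emph{contains} another if it can replace every certificate of degree $d$ by one
of degree $O(d)$.

It is trivial to beat SOS on a single instance, by adding one generator to the
cone. The difficulty is to handle exponentially many instances at once, because
the convex hull of all the new generators has to stay tractable. Our main result
says that for equality constraints this is always possible.

A \emph{relaxation scheme} (Definition~\ref{def:scheme}) is a polynomial-time
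procedure that inspects a system of equations and builds a convex relaxation for
it. It may run any algorithm on the system. We only ask that it is sound, and that
the relaxation shrinks when the linear span of the equations grows.

\medskip
\noindent\textbf{Main Theorem} (Theorem~\ref{thm:main}).
\emph{For every relaxation scheme there is a tractable hierarchy that contains SOS
and certifies, at degree $2d+2$, every bound that the scheme obtains for rational
equations of degree at most $d$ and an objective of degree at most $2d$. If the
scheme is invariant under the symmetries of the hypercube, then so is the
hierarchy.}
\medskip

For refutations there is a converse. Consider a family of systems of equations of
bounded degree and polynomial bit size. It has refutations of constant degree with
coefficients of size $2^{n^{O(1)}}$ in some tractable hierarchy if and only if
some sound monotone polynomial-time test accepts all its members
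(Theorem~\ref{thm:characterization}).

Table~\ref{tab:results} lists some consequences. Its first three rows hold for one
and the same invariant hierarchy (Corollary~\ref{cor:algebraic}). In the last row
the hierarchy depends on the language $\Gamma$
(Corollaries~\ref{cor:csp} and~\ref{cor:vcsp}).

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
Systems to be refuted & SOS degree (worst case) & Our degree\\ \hline
linear equations with no integer solution & $\Omega(n)$ & $4$\\
unsatisfiable 3XOR & $\Omega(n)$ & $8$\\
polynomial calculus of degree $e$ over $\F_p$ & $\Omega(n)$ for $p=2$, $e=3$ & $2\max\{p,e\}+2$\\
$\mathrm{CSP}(\Gamma)\in\mathrm P$ of unbounded width & $\Omega(n)$ & $O(1)$
\end{tabular}
\medskip
\caption{SOS compared with tractable hierarchies.}\label{tab:results}
\end{table}

The idea is easiest to see for equations $x_i=0$, $i\in U$. Suppose that a
monotone test tells us which sets $U\subseteq[n]$ are infeasible. Separating over
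the natural inequalities $\sum_{i\in U}x_i\ge1$ can be hard. If we weaken them to
$\sum_{i\in U}x_i\ge 2^{|U|-n}$, then a largest violated set consists of the
smallest coordinates, and sorting finds it. This is the mechanism behind the
greedy algorithm for supermodular functions \cite{Edm70}. For general equations,
sets become rational subspaces, coordinates become values of a quadratic form, and
sorting becomes lattice basis reduction. The technical core of the paper is a
weight on rational subspaces for which this works exactly
(Theorem~\ref{thm:containers}).

The price is a small \emph{margin}: the cone certifies only that an infeasible
system is violated by $2^{-n^{O(1)}}$. In Section~\ref{sec:margin} we show that a
loss of this type is inherent. If the test is available only as an oracle, then
every deterministic polynomial-time convex relaxation has margin
$2^{-\Omega(n^{1/4})}$, although a nonconvex one achieves $1/n$
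(Theorem~\ref{thm:oracle}). For linear equations with $n$-bit coefficients, margin
$2^{-n^{o(1)}}$ would give an approximation algorithm for the shortest vector
problem far beyond the known ones (Proposition~\ref{prop:svp}). In contrast,
random 3XOR systems with $\Theta(n\log n)$ equations can be refuted with margin
$1$ (Proposition~\ref{prop:matroid}).

The closest earlier work that we know is in monotone complexity. Oliveira and
Pudl\'ak \cite{OP19} represent monotone functions by linear programs. Hrube\v{s}
\cite{Hru20} shows that arbitrarily small perturbations let monotone computations
and linear programs simulate general circuits. These papers measure the size of a
representation. We ask for polynomial-time optimization over one cone that
serves all systems of equations and all objectives.

We remark that our cones call the scheme as a subroutine, and that we do not
describe them by small conic programs. So our results concern the power of convex
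certificates and do not give faster algorithms. The Main Theorem covers
equations, which includes all constraints on a bounded number of variables. We
make no such claim for general inequalities.

\section{Preliminaries}

In this section we define hierarchies and schemes and recall two algorithmic
tools. Let $\cR_k$ be the space of functions $\{0,1\}^n\to\R$ of degree at most
$k$. We use coordinates in the basis $\chi_S=\prod_{i\in S}(1-2x_i)$, $|S|\le k$,
and write $\|f\|$ and $\|f\|_1$ for the $\ell_2$- and $\ell_1$-norm of the
coordinate vector. For $n,d\ge1$ we put
\[
  D:=\dim\cR_d\ge2,\qquad N:=\dim\cR_{2d}\le D^2 .
\]
\emph{Polynomial time} means polynomial in $N$, $d$ and the encoding length of the
input. The \emph{symmetries} of the hypercube are generated by permutations of the
variables and the maps $x_i\mapsto1-x_i$. They act on the $\chi_S$ by signed
permutations. For a symmetric matrix $X$ we write $X[a]=a^\top Xa$.

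\subsection{Hierarchies}

\begin{definition}\label{def:hierarchy}
A \emph{hierarchy} $\GEN$ assigns to all $n,d\ge1$ a convex cone
$\cC_d\subseteq\cR_{2d}$ of nonnegative functions that contains $1\pm\chi_S$ for
$|S|\le2d$. We put $\cC_0=\R_{\ge0}$. The hierarchy is \emph{tractable} if
\[
  f^{2d}_{\GEN}:=\sup\{\lambda\in\R : f-\lambda\in\cC_d\}
\]
can be computed to within $\eps$ in polynomial time for rational $f\in\cR_{2d}$
and $\eps>0$. It is \emph{invariant} if all its cones are invariant under the
symmetries of the hypercube.

A \emph{certificate of degree $2d$} for $f\ge\lambda$ is an identity
$f-\lambda=\sum_j s_jg_j$ on the hypercube, where each $g_j$ is $1$ or a
constraint, $s_j\in\cC_{e_j}$, and $2e_j+\deg g_j\le2d$. An equation $p=0$ stands
for the constraints $\pm p\ge0$. A \emph{refutation} is a certificate for
$-1\ge0$.
\end{definition}

SOS is the case where $\cC_d$ is generated by the squares of elements of $\cR_d$.
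It qualifies because $1\pm\chi_S\chi_T=(\chi_S\pm\chi_T)^2/2$. Both SOS and SA are
tractable and invariant. Tractability refers to the unconstrained program. With
constraints one also has to control the size of the multipliers, already for SOS
\cite{OD17}, and we will do so explicitly.

\begin{remark}
In \cite{KdW19} a hierarchy is given by a single ground set of formal polynomials.
If each $\cC_d$ contains the squares of $\cR_d$, we obtain this format by taking
the cone generated by all squares and all polynomials $s+(x_1^2-x_1)^{2e}$ with
$e\ge1$ and multilinear $s\in\cC_e$. The leading forms of these generators are
squares and cannot cancel. Hence the two notions of degree agree up to a constant
factor.
\end{remark}

\subsection{The dual perspective}

A \emph{pseudoexpectation} is a linear functional $y$ on $\cR_{2d}$ with $y(1)=1$.
We identify it with the vector $(y(\chi_S))_{0<|S|\le2d}\in\R^{N-1}$. Every point
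$x$ of the hypercube gives the evaluation $\ev_x$, and the expectation under the
uniform distribution is the origin. If $\|y\|\le1/N$, then
$1+\sum_Sy(\chi_S)\chi_S$ is a probability density with moments $y$. Therefore
\begin{equation}\label{eq:ball}
  \operatorname{conv}\{\ev_x: x\in\{0,1\}^n\}\ \supseteq\ \{y:\|y\|\le 1/N\}.
\end{equation}
The \emph{moment matrix} $M(y)=(y(\chi_S\chi_T))_{|S|,|T|\le d}$ has unit
diagonal, so $M(y)\succeq0$ implies $y\in[-1,1]^{N-1}$.

\subsection{Relaxation schemes}

We identify a system of rational equations of degree at most $d$ with its linear
span, a rational subspace $L\subseteq\cR_d=\R^D$. Let $\cV(L)\subseteq\{0,1\}^n$
be its solution set and $\Pi_L$ the orthogonal projector onto $L$. For an
orthonormal basis $p_1,\dots,p_j$ of $L$ put $\sigma_L:=\sum_ip_i^2$. This
function is rational, its zero set is $\cV(L)$, and
\[
  y(\sigma_L)=\tr(\Pi_LM(y)).
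\]

\begin{definition}\label{def:scheme}
A \emph{relaxation scheme} assigns to all $n,d\ge1$ and every rational subspace
$L\subseteq\cR_d$ a compact convex set $P(L)\subseteq[-1,1]^{N-1}$ of
pseudoexpectations, possibly empty, with the following properties.
\begin{enumerate}
\item \emph{Soundness:} $\ev_x\in P(L)$ for all $x\in\cV(L)$.
\item \emph{Monotonicity:} if $L\subseteq L'$, then $P(L')\subseteq P(L)$.
\item \emph{Efficiency:} in polynomial time one can decide whether $P(L)$ is
empty and, if it is not, compute $\beta(L,f):=\min_{y\in P(L)}y(f)$ to within
$\eps$ for rational $f\in\cR_{2d}$ and $\eps>0$.
\end{enumerate}
The scheme is \emph{invariant} if $L\mapsto P(L)$ commutes with the symmetries of
the hypercube.

A \emph{test} of degree $d$ is a polynomial-time algorithm that accepts or rejects
rational subspaces $L\subseteq\cR_d$, such that $\cV(L)=\emptyset$ whenever $L$ is
accepted, and every rational subspace of $\cR_d$ containing an accepted one is
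accepted.
\end{definition}

A test gives a scheme with $P(L)=\emptyset$ for accepted $L$ and
$P(L)=[-1,1]^{N-1}$ otherwise. If a scheme is specified only for one degree, we
use $P(L)=[-1,1]^{N-1}$ in all other degrees.

\subsection{Ellipsoids and reduced bases}

\begin{theorem}[{\cite[Section 4.3]{GLS88}}]\label{thm:ellipsoid}
Let $K\subseteq\R^k$ be a compact convex set that lies between the balls of radii
$1/R$ and $R$ around a given rational point. Suppose that an oracle, given
rational $y$ and $\eps>0$, correctly asserts either $y\notin K$ or
$\dist(y,K)\le\eps$. Let $h:\R^k\to\R$ be convex and $R$-Lipschitz, with an oracle
for its values to any accuracy. Then $\min_Kh$ can be computed to within $\eps$ in
oracle time polynomial in $k$ and the encoding lengths of the center, $R$ and
$\eps$.
\end{theorem}

\begin{theorem}[{\cite[Propositions 1.6, 1.12, 1.26]{LLL82}}]\label{thm:lll}
Given a lattice $\Lambda\subseteq\Z^D$ of rank $j$ and a rational positive
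definite quadratic form $Q$, one can compute in polynomial time a \emph{reduced
basis} $b_1,\dots,b_j$ of $\Lambda$. Every reduced basis has the following
properties.
\begin{enumerate}
\item[(a)] $Q(b_i)\le2^{j-1}Q(b_j^*)$ for all $i$, where $b_j^*$ is the component
of $b_j$ that is $Q$-orthogonal to $b_1,\dots,b_{j-1}$.
\item[(b)] If $a_1,\dots,a_l\in\Lambda$ are linearly independent, then
$Q(b_i)\le2^{j-1}\max_kQ(a_k)$ for all $i\le l$.
\end{enumerate}
\end{theorem}

We also use that integer solutions of linear systems, and a basis of $L\cap\Z^D$,
can be computed in polynomial time \cite{KB79}.

\section{Weights of Rational Subspaces}\label{sec:weights}

In this section we attach a weight $W(L)$ to every rational subspace of $\R^D$. We
then show that for a positive semidefinite matrix $X$, the infinitely many numbers
$W(L)\tr(\Pi_LX)$ are controlled by polynomially many subspaces.

\subsection{A computable height}

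Let $\det L$ be the covolume of $L\cap\Z^D$ in $L$, with $\det\{0\}=1$. Its square
is a positive integer. For $L\ne0$ let $\lambda(L)$ be the least $r$ such that $L$
is spanned by integer vectors of length at most $r$. We will use that for an
integer vector $b\notin L$,
\begin{equation}\label{eq:det}
  \det(L+\R b)\ \le\ \dist(b,L)\cdot\det L .
\end{equation}

We would like to measure $L$ by $\lambda(L)$, but we cannot compute this number.
An approximation that depends on a choice of basis would not respect symmetries.
We use a canonical substitute in the spirit of the filtration of a lattice by
slopes \cite{Gra84}. With $C:=2^D$, put
\[
  \rho(L):=\max_{H}\ C^{k}\Big(\frac{\det L}{\det H}\Big)^{1/k},
  \qquad k=\dim L-\dim H,
\]
where $H$ ranges over the proper rational subspaces of $L$. The maximum exists
because only finitely many $H$ have covolume below a given bound.

\begin{lemma}\label{lem:height}
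Let $L\ne0$. Then $\lambda(L)\le\rho(L)\le2^{D^2}\lambda(L)$. For every basis of
$L\cap\Z^D$ that is reduced for the Euclidean form, the maximum defining $\rho(L)$
is attained at the span of an initial segment, possibly empty.
\end{lemma}

\begin{proof}
Any $H$ of codimension $k$ in $L$ can be completed to $L$ by $k$ integer vectors
of length at most $\lambda(L)$. So $\det L/\det H\le\lambda(L)^k$ by
\eqref{eq:det}, which gives the upper bound. By Theorem~\ref{thm:lll}(a), every
rational subspace $L'\ne0$ has a rational hyperplane $H'$ with
\begin{equation}\label{eq:hyperplane}
  \lambda(L')\le C^{1/2}\det L'/\det H' .
\end{equation}
For $L'=L$ this gives the lower bound.

Write $\rho=\rho(L)$. Every rational subspace $H'\subseteq L$ of codimension
$k'\ge0$ satisfies
\[
  \det L/\det H'\le\rho^{k'}C^{-k'^2}.
\]
Let $H$ be a maximizer, of codimension $k$, so that equality holds for $H$. We may
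assume $H\ne0$. Comparing $H$ with $H+\R b$ and using \eqref{eq:det}, we see that
every integer vector $b\in L\setminus H$ has length at least $\rho C^{-2k+1}$.
Comparing $H$ with its hyperplanes and using \eqref{eq:hyperplane}, we get
$\lambda(H)\le C^{1/2}\rho C^{-2k-1}$. By Theorem~\ref{thm:lll}(b), the first
$\dim H$ vectors of a reduced basis of $L\cap\Z^D$ have length at most
$\rho C^{-2k}$. Hence they lie in $H$ and span it.
\end{proof}

\begin{definition}\label{def:weight}
Let $L$ have dimension $j\ge1$. Let $B(L)$ be the least power of two
$B\ge2^{2D^2}$ with $\rho(L)\le B^j$. The \emph{weight} of $L$ is
\[
  W(L):=B(L)^{3D^2(D+1-j)} .
\]
We put $W(\{0\}):=1$.
\end{definition}

By Lemma~\ref{lem:height}, $W(L)$ is computable in polynomial time. In particular
it has polynomially many bits. It is invariant under signed permutations of the
coordinates. We abbreviate $X(L):=\tr(\Pi_LX)$.

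\begin{lemma}\label{lem:gap}
Let $X$ be an integer matrix with $X(L)>0$, and let $B=B(L)$. Then
$X(L)\ge B^{-2D^2}$ and $W(L)X(L)\ge B^{D^2}$.
\end{lemma}

\begin{proof}
If the columns of $A$ form a basis of $L\cap\Z^D$, then
$\Pi_L=A(A^\top A)^{-1}A^\top$. So $(\det L)^2X(L)$ is an integer. With
$j=\dim L$ we have $\det L\le\lambda(L)^j\le B^{j^2}\le B^{D^2}$. Finally,
$W(L)\ge B^{3D^2}$.
\end{proof}

\subsection{Few subspaces suffice}

\begin{theorem}\label{thm:containers}
Given a rational positive semidefinite $D\times D$ matrix $X$, one can compute in
polynomial time a list $\cL$ of rational subspaces with the following property.
For every rational subspace $L\subseteq\R^D$ there is $L'\in\cL$ with
\[
  L\subseteq L'\qquad\text{and}\qquad W(L')X(L')\le W(L)X(L).
\]
\end{theorem}

\begin{proof}
After scaling, $X$ is an integer matrix. If $X=0$, take $\cL=\{\R^D\}$. Otherwise
let $T:=W(\R^D)\tr X$. For each of the $O(\log T)$ powers of two
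$\tau\in[T^{-2},2T]$, compute a basis of $\Z^D$ that is reduced for the form
\[
  Q_\tau(a):=X[a]/\tau+\|a\|^2 .
\]
The list $\cL$ consists of $\ker X$, of $\R^D$, and of the spans of all initial
segments of these bases.

If $X(L)=0$, then $L'=\ker X$ works. So let $X(L)>0$. Among the rational subspaces
$L'\supseteq L$ with $W(L')X(L')\le W(L)X(L)$, choose one of largest dimension
$j$. We show that $L'\in\cL$. We may assume $j<D$, and then $W(L')X(L')<T$ by
maximality. Put $B=B(L')$. Since $X(L')\ge X(L)>0$, Lemma~\ref{lem:gap} gives
$B^{D^2}<T$ and
\[
  T^{-2}<X(L')\le\tr X\le T .
\]
So one of our values $\tau$ satisfies $X(L')\le\tau<2X(L')$. Let $b_1,\dots,b_D$
be the corresponding basis.

Since $X\succeq0$, we have $X[u]\le\tau\|u\|^2$ for all $u\in L'$. The space $L'$
is spanned by integer vectors of length at most $B^j$, and these satisfy
$Q_\tau\le2B^{2j}$. By Theorem~\ref{thm:lll}(b),
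\begin{equation}\label{eq:short}
  Q_\tau(b_i)\le2^DB^{2j}\qquad\text{for all } i\le j .
\end{equation}
It suffices to show that $b_1,\dots,b_j$ lie in $L'$. Suppose that one of them,
say $b$, does not, and put $L'':=L'+\R b$.

First, the weight drops. By \eqref{eq:short} and Lemma~\ref{lem:height},
$\rho(L'')\le2^{D^2+D/2}B^j\le B^{j+1}$. Hence $B(L'')\le B$ and
\[
  W(L'')\le B^{-3D^2}W(L').
\]

Second, the trace grows by a smaller factor. Write $b=u+v$ with $u\in L'$ and
$v\perp L'$. By \eqref{eq:det}, $\|v\|\ge1/\det L'\ge B^{-j^2}$. Moreover,
\[
  X[v]\le2X[b]+2X[u]\le2\tau Q_\tau(b)\le2^{D+2}B^{2j}X(L').
\]
Since $2j^2+2j\le2D^2-2D$, we obtain
\[
  X(L'')=X(L')+\frac{X[v]}{\|v\|^2}
  \le\big(1+2^{D+2}B^{2j^2+2j}\big)X(L')\le B^{2D^2}X(L').
\]
Thus $W(L'')X(L'')\le W(L')X(L')$, which contradicts the maximality of $j$.
\end{proof}

\section{Schemes vs.\ Hierarchies}

In this section we prove the Main Theorem and its converse for refutations.

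\subsection{Every scheme is dominated by a hierarchy}

\begin{theorem}\label{thm:main}
For every relaxation scheme there is a tractable hierarchy $\GEN$ whose cones
$\cC_d$ contain the squares of all elements of $\cR_d$ and have the following
property. For every rational subspace $L\subseteq\cR_d$ and every
$f\in\cR_{2d}$,
\begin{align}
  f-\beta(L,f)+\|f\|_1W(L)\,\sigma_L&\in\cC_d
     &&\text{if }P(L)\ne\emptyset,\label{eq:bound}\\
  W(L)\,\sigma_L-1&\in\cC_d &&\text{if }P(L)=\emptyset.\label{eq:refute}
\end{align}
If the scheme is invariant, then so is $\GEN$.
\end{theorem}

\begin{proof}
Put $\delta_L(y):=\dist(y,P(L))$ if $P(L)\ne\emptyset$, and $\delta_L(y):=2N$
otherwise. These functions are convex and continuous. On $[-1,1]^{N-1}$ they are
at most $2N$ and increase with $L$. Define
\[
  \psi_L(y):=\delta_L(y)-W(L)\,y(\sigma_L)
\]
and
\begin{align*}
  K&:=\{y: M(y)\succeq0\text{ and }\psi_L(y)\le0
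        \text{ for all rational }L\subseteq\cR_d\},\\
  \cC_d&:=\{s\in\cR_{2d}: y(s)\ge0\text{ for all }y\in K\}.
\end{align*}
The set $K$ is compact and convex, the cone $\cC_d$ contains the squares, and
$f^{2d}_{\GEN}=\min_{y\in K}y(f)$. Symmetries preserve $W$ and distances, so $K$ is
invariant if the scheme is.

\emph{Part (1): The elements of $\cC_d$ are nonnegative.}
We show that $\ev_x\in K$ for every $x$. If $x\in\cV(L)$, then
$\delta_L(\ev_x)=0$ by soundness. Otherwise $\sigma_L(x)>0$. The matrix $M(\ev_x)$
has entries $\pm1$, so Lemma~\ref{lem:gap} gives
$W(L)\sigma_L(x)\ge2^{2D^4}\ge2N$. In both cases $\psi_L(\ev_x)\le0$. By
\eqref{eq:ball}, $K$ contains the ball of radius $1/N$ around the origin.

\emph{Part (2): The cone dominates the scheme.}
Let $y\in K$. If $P(L)=\emptyset$, then $W(L)y(\sigma_L)\ge2N$, which gives
\eqref{eq:refute}. Otherwise let $z$ be the point of $P(L)$ nearest to $y$. Then
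\[
  y(f)\ge z(f)-\|f\|_1\,\delta_L(y)\ge\beta(L,f)-\|f\|_1W(L)\,y(\sigma_L),
\]
which gives \eqref{eq:bound}.

\emph{Part (3): The hierarchy is tractable.}
For nonempty $P(L)$ we have
\[
  \delta_L(y)=\max_{\|f\|\le1}\big(\beta(L,f)-y(f)\big),
\]
and the function being maximized is concave and Lipschitz. So by
Theorem~\ref{thm:ellipsoid} we can evaluate any given $\psi_L$ to any accuracy in
polynomial time. We now construct the oracle for $K$ that
Theorem~\ref{thm:ellipsoid} requires.

Let $y$ and $\eps\in(0,1)$ be rational, and put $\eta:=\eps/(2N^2)$. If $M(y)$ is
not positive semidefinite, then $y\notin K$. Otherwise compute the list $\cL$ of
Theorem~\ref{thm:containers} for $X=M(y)$. Since $\delta_L(y)$ increases with $L$,
\[
  \sup_L\psi_L(y)=\max_{L'\in\cL}\psi_{L'}(y).
\]
Estimate the right-hand side to within $\eta$. If the estimate exceeds $\eta$,
then $y\notin K$. If not, then $\psi_L(y)\le2\eta$ for all $L$. We claim that in
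this case $y':=(1-t)y$ lies in $K$, where $t:=2N\eta$.

Clearly $M(y')=(1-t)M(y)+tI\succeq0$. For $L\ne0$ we have
$\psi_L(0)\le2N-W(L)\dim L\le-1$, so $\psi_L(y')\le2\eta-t\le0$ by convexity. For
$L=0$ write $y=z+e$ with $z\in P(\{0\})$ and $\|e\|\le2\eta$. Then $y'$ is a convex
combination of $z$ and $(1-t)e/t$. The latter point has norm at most $1/N$, so it
lies in $P(\{0\})$ by soundness and \eqref{eq:ball}. Hence $\psi_{\{0\}}(y')=0$,
and the claim follows.

Therefore $\dist(y,K)\le t\|y\|\le\eps$. By Theorem~\ref{thm:ellipsoid} we can
compute $\min_Ky(f)$ to any accuracy in polynomial time.
\end{proof}

\begin{corollary}\label{cor:certificates}
Let $L$ be spanned by rational equations $p_1,\dots,p_m\in\cR_d$. If
$P(L)=\emptyset$, then the system has a $\GEN$ refutation of degree $2d+2$.
Otherwise, for every $f\in\cR_{2d}$, the inequality $f\ge\beta(L,f)$ has a $\GEN$
certificate of degree $2d+2$, and
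\[
  \beta(L,f)\ \le\ \big(f+\|f\|_1W(L)\sigma_L\big)^{2d}_{\GEN}
  \ \le\ \min_{x\in\cV(L)}f(x).
\]
For rational $f$, the middle term can be computed to any accuracy in polynomial
time.
\end{corollary}

\begin{proof}
We may assume that the $p_i$ are linearly independent, with Gram matrix $G$. Then
\begin{equation}\label{eq:ideal}
  \sigma_L=\sum_iq_ip_i,\qquad q_i=\sum_k(G^{-1})_{ik}\,p_k\in\cR_d .
\end{equation}
Each $q_i$ is a difference of two elements of $\cC_{\lceil d/2\rceil}$. Inserting
this into \eqref{eq:bound} and \eqref{eq:refute} gives the certificates. The rest
follows from \eqref{eq:bound}, because $\sigma_L$ vanishes on $\cV(L)$ and $W(L)$
has polynomially many bits.
\end{proof}

\subsection{Refutations are exactly monotone tests}

\begin{theorem}\label{thm:characterization}
Fix $d_0\ge1$. Let $\mathcal S$ be a family of systems $p_1=\dots=p_m=0$ on
$\{0,1\}^n$ of degree at most $d_0$, with integer coefficients and total bit size
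$n^{O(1)}$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some test of degree $d_0$ accepts every system in $\mathcal S$.
\item[(ii)] There are a tractable hierarchy and a constant $d$ such that every
system in $\mathcal S$ satisfies an identity
\[
  -1=s+\sum_iq_ip_i,\qquad s\in\cC_d,\quad q_i\in\cR_{2d},\quad
  \|q_i\|\le2^{n^{O(1)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) follows from \eqref{eq:refute} and \eqref{eq:ideal}, since
$W(L)$ and $G^{-1}$ have polynomial bit size.

Assume (ii). For a rational subspace $L\subseteq\cR_{d_0}$ let
\[
  \widehat L:=\cR_{2d}\cap\operatorname{span}\{qp: q\in\cR_{2d},\ p\in L\},
  \qquad
  v(L):=\max_{h\in\widehat L,\ \|h\|\le1}h^{2d}_{\GEN}.
\]
The function $v$ increases with $L$, and $v(L)=0$ if $\cV(L)\ne\emptyset$. For a
system in $\mathcal S$ we have $1+s\in\widehat L$, so $v(L)\ge\mu$ for a suitable
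$\mu=2^{-n^{O(1)}}$. The map $g\mapsto(\Pi_{\widehat L}\,g)^{2d}_{\GEN}$ is concave,
and it is Lipschitz because $\cC_d$ contains all $1\pm\chi_S$. So
Theorem~\ref{thm:ellipsoid} approximates $v(L)$ in polynomial time.

It remains to round without losing monotonicity, which we do as in \cite{Tar88}.
Put $D_0:=\dim\cR_{d_0}$ and $\eta:=\mu/(2D_0+3)$. From the reduced echelon basis
of $L$, compute $\tilde v(L)$ with $|\tilde v(L)-v(L)|\le\eta$. Accept $L$ if
\[
  \tilde v(L)+2\eta\dim L>(2D_0+1)\eta .
\]
If $L\subsetneq L'$, then the second term on the left grows by at least $2\eta$
and the first drops by at most $2\eta$. So acceptance is monotone. We reject when
$v(L)=0$ and accept when $v(L)\ge\mu$.
\end{proof}

\section{SOS vs.\ Tractable Hierarchies}

In this section we apply Theorem~\ref{thm:main} to particular schemes. We then
give a more explicit cone for random parity equations.

\subsection{Reasoning over the integers and modulo primes}

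For $S\subseteq[n]$ and $b\in\F_2$, consider the parity equation $e$ given by
$\sum_{i\in S}x_i\equiv b \pmod 2$. Let $v_e:=(1-(-1)^b\chi_S)/2$ be the indicator
function of its violation. A \emph{3XOR system} consists of equations $v_e=0$ with
$1\le|S|\le3$.

\begin{corollary}\label{cor:algebraic}
There is an invariant tractable hierarchy that contains SOS and refutes
\begin{enumerate}
\item[(a)] at degree $4$, every rational linear system without a solution in
$\Z^n$;
\item[(b)] at degree $2\max\{p,e\}+2$, every system of integer equations of degree
at most $e$ whose reduction modulo the prime $p$ has, together with the equations
$x_i^2=x_i$, a polynomial calculus refutation of degree $e$ over $\F_p$;
\item[(c)] at degree $8$, every unsatisfiable 3XOR system.
\end{enumerate}
This hierarchy is contained neither in SOS nor in SOS$^{\,*}$.
\end{corollary}

\begin{proof}
We use the following tests on subspaces $L\subseteq\cR_d$. The \emph{integer test}
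accepts if there is no linear functional on $\cR_d$ that maps $1$ to $1$, vanishes
on $L$, and takes integer values on all monomials. The \emph{$p$-test} takes the
multilinear polynomials in $L$ with integer coefficients and reduces them modulo
$p$. It then closes the resulting space under multiplying elements of degree less
than $d$ by a variable, modulo $x_i^2=x_i$, and accepts if the closure contains
$1$.

These tests are sound and monotone, and they run in polynomial time
\cite{KB79,CEI96}. They are invariant because symmetries preserve the degree and
the ring of integer polynomials. Apply Theorem~\ref{thm:main} to the test that
accepts if the integer test or a $p$-test with $p\le d$ does.

Corollary~\ref{cor:certificates} gives (a) with $d=1$ and (b) with
$d=\max\{p,e\}$. Modulo $2$, the multilinear form of $v_e$ is
$\sum_{i\in S}x_i+b$, so (c) follows from (b). Finally, SOS$^*$ needs degree
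$\Omega(n)$ to refute $2\sum_ix_i=n$ for odd $n$ \cite{Gri01a}.
\end{proof}

\subsection{Constraint satisfaction}

Let $\Gamma$ be a finite set of relations of arity at most $k$ on a finite set
$A$. We encode an instance of $\mathrm{CSP}(\Gamma)$ by Boolean variables
$x_{v,a}$, one for each variable $v$ and each $a\in A$. The \emph{domain
equations} are $\sum_ax_{v,a}=1$ and $x_{v,a}x_{v,b}=0$ for $a\ne b$. A constraint
on $(v_1,\dots,v_l)$ contributes the equation $x_{v_1,a_1}\cdots x_{v_l,a_l}=0$
for every tuple that it forbids. For a subspace $L$, let $I(L)$ be the instance
consisting of all $\Gamma$-constraints whose equations lie in $L$. It can be
computed in polynomial time, and it grows with $L$.

\begin{corollary}\label{cor:csp}
$\mathrm{CSP}(\Gamma)$ is in $\mathrm P$ if and only if some tractable hierarchy
refutes all its unsatisfiable instances at constant degree, with coefficients
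bounded as in Theorem~\ref{thm:characterization}(ii).
\end{corollary}

\begin{proof}
If $\mathrm{CSP}(\Gamma)\in\mathrm P$, accept $L$ when it contains the domain
equations and $I(L)$ is unsatisfiable. This is a test of degree $\max\{k,2\}$, and
it accepts all unsatisfiable instances. Conversely, any test that accepts all
unsatisfiable instances decides $\mathrm{CSP}(\Gamma)$. Now apply
Theorem~\ref{thm:characterization}.
\end{proof}

Theorem~\ref{thm:main} also covers optimization. In a \emph{general-valued}
language $\Gamma$, relations are replaced by cost functions with values in
$\mathbb Q\cup\{\infty\}$. We encode the infinite costs by equations as above, and
the finite costs by the objective
$f=\sum\phi(a_1,\dots,a_l)\,x_{v_1,a_1}\cdots x_{v_l,a_l}$. Suppose that $\Gamma$
contains all constant unary relations. Unless $\mathrm P=\mathrm{NP}$, the
optimization problem is then solvable in polynomial time exactly if $\Gamma$ has
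a cyclic fractional polymorphism of arity at least two
\cite{KO15,KKR17,Bul17,Zhu20}.

For such $\Gamma$ we use two facts. First, feasibility can be decided in
polynomial time \cite{Bul17,Zhu20}. Second, if every variable is restricted to the
values that it takes in feasible solutions, then the basic linear programming
relaxation gives the exact optimum \cite{KKR17}. This relaxation minimizes the
expected cost over families of distributions, one on the allowed tuples of each
constraint, with consistent marginals on single variables.

\begin{corollary}\label{cor:vcsp}
Let $\Gamma$ be a finite general-valued language that contains all constant unary
relations and has a cyclic fractional polymorphism of arity at least two. Then
some tractable hierarchy certifies, at constant degree, the exact optimum of every
feasible instance, and refutes every infeasible one.
\end{corollary}

\begin{proof}
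Let $k$ be the maximal arity and $d=\max\{2,k|A|\}$. Form $I(L)$ from the
feasibility relations of $\Gamma$. Let $P(L)$ be the set of pseudoexpectations
that are nonnegative on all nonnegative $2d$-juntas and vanish on $L$. If $L$
contains the domain equations, require in addition $y(x_{v,a})=0$ whenever $I(L)$
has no solution with $v=a$. Since $\Gamma$ contains the constants, this linear
program can be written down in polynomial time. It is sound and monotone, so it
defines a scheme.

Let $L$ and $f$ encode an instance. If the instance is infeasible, then
$P(L)=\emptyset$. Otherwise, each $y\in P(L)$ induces a probability distribution
on the at most $k|A|$ Boolean variables that belong to a constraint. Because $y$
vanishes on $L$, this distribution is supported on encodings of allowed tuples.
We obtain a solution of the restricted basic linear program with value $y(f)$.
Hence $\beta(L,f)$ is the optimum, and Corollary~\ref{cor:certificates} applies.
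\end{proof}

In contrast, SOS needs linearly many levels for every such language that violates
the bounded width condition \cite{TZ18}.

\subsection{Random parity equations}

For typical 3XOR systems there is a simpler cone that needs no large coefficients.

\begin{proposition}\label{prop:matroid}
There is an invariant tractable hierarchy containing SOS with the following
property. Choose $m=\lceil8n\ln n\rceil$ parity equations on three variables each,
independently and uniformly, and let $f=\sum_ev_e$. Then $f-1\in\cC_2$ with
probability $1-o(1)$. On the other hand, with probability $1-o(1)$ the SOS bound
for $f$ is $0$ up to degree $n/(\log n)^{O(1)}$.
\end{proposition}

\begin{proof}
Identify each equation with $1\le|S|\le3$ with the vector
$(1_S,b)\in\F_2^{n+1}$. If a set $\mathcal B$ of such equations is a basis of
$\F_2^{n+1}$, then it spans $(0,1)$ and is inconsistent. So for $d=2$ the set
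\[
  K:=\Big\{y: M(y)\succeq0\text{ and }\sum_{e\in\mathcal B}y(v_e)\ge1
     \text{ for every basis }\mathcal B\Big\}
\]
contains all $\ev_x$. It is invariant because symmetries act linearly on
$\F_2^{n+1}$. The greedy algorithm finds a basis of minimum weight, so membership
in $K$ can be decided in polynomial time. Let $\cC_2$ be the cone of functions
that are nonnegative on $K$, and use SOS at all other levels. This hierarchy is
tractable by \eqref{eq:ball} and Theorem~\ref{thm:ellipsoid}. Each $v_e$ lies in
$\cC_2$, so $f-1\in\cC_2$ whenever the chosen equations span $\F_2^{n+1}$.

A random equation is orthogonal to a vector $(z,1)$ with probability $1/2$. If $z$
has weight $k\ge1$ and $n$ is large, then $S$ meets the support of $z$ in an odd
number of points with probability at least $k/(4n)$. Indeed, for $k\le2n/3$ count
the triples meeting it once, and otherwise count those contained in it. So the
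equations fail to span with probability at most
\[
  2^{n-m}+\sum_{k\ge1}n^ke^{-km/(4n)}=o(1).
\]
The statement about SOS is the lower bound for random 3XOR from
\cite{Sch08,KMOW17}.
\end{proof}

\section{The Size of the Margin}\label{sec:margin}

The certificate \eqref{eq:refute} shows only that $\sigma_L\ge1/W(L)$. In this
section we give two reasons why a margin of the form $2^{-n^{\Omega(1)}}$ cannot
be avoided in general.

\subsection{Convexity forces a small margin}

We consider the simplest equations and an arbitrary test, given as an oracle. Let
$F:2^{[n]}\to\{0,1\}$ be monotone with $F(\emptyset)=0$, and put
\[
  \cX_F:=\big\{x\in\{0,1\}^n: F(\{i:x_i=0\})=0\big\}.
\]
Then $F(U)=1$ exactly if the equations $x_i=0$, $i\in U$, have no solution in
$\cX_F$. Write $w(U)=\sum_{i\in U}w_i$. A \emph{relaxation with margin $\mu$} is a
set $K_F$ with $\operatorname{conv}\cX_F\subseteq K_F\subseteq[0,1]^n$ such that
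$w(U)\ge\mu$ whenever $w\in K_F$ and $F(U)=1$.

The set of all $w\in[0,1]^n$ with $F(\{i:w_i<1/n\})=0$ is a relaxation with margin
$1/n$, and one query decides membership in it. It is not convex in general.

\begin{theorem}\label{thm:oracle}
Consider deterministic polynomial-time algorithms with an oracle for $F$ that, for
every $F$, compute $\min_{w\in K_F}\langle c,w\rangle$ to any given accuracy. Here
$K_F$ is a compact convex relaxation that depends only on $F$ and has margin
$\mu(n)$.
\begin{enumerate}
\item[(a)] There is such an algorithm with $\mu(n)=2^{-n}$.
\item[(b)] Every such algorithm has $\mu(n)\le2^{-\Omega(n^{1/4})}$.
\end{enumerate}
\end{theorem}

The proof of (b) hides random subsets from the algorithm, as in \cite{FMV11}, and
uses convexity to gain a constant factor in each of many rounds. A related
amplification appears in lower bounds for truthful mechanisms \cite{DV11}.

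\begin{proof}
For (a), take $K_F=\{w\in[0,1]^n: w(U)\ge2^{|U|-n}\text{ whenever }F(U)=1\}$. If
the inequality for $U$ is violated and some $i\notin U$ has $w_i\le w(U)$, then the
inequality for $U\cup\{i\}$ is violated too. So a largest violated set is an
initial segment of the coordinates in increasing order. Thus $n$ queries solve the
separation problem, and we can optimize over this polytope in polynomial time
\cite[Theorem 6.4.9]{GLS88}.

For (b), let $n$ be large and assume $\mu=\mu(n)>2^{-n}$. Let $r$ be the largest
integer with $10^4r^4\le n$. For $0\le j\le r$ put
\[
  t:=100r^3,\qquad s:=r^2,\qquad T_j:=(r+1-j)\,t/2,\qquad q_j:=t/2-2js .
\]
Then $s\le t/100$, $\ 0.48t\le q_j\le t/2$, and $0<T_j\le rt$.

\emph{Part (1): States.}
A \emph{state of level $j$} is a pair $A\subseteq Y\subseteq[n]$ with
$|Y|=(10r-j)t$ and $|A|\in\{t,2t\}$. Note that $|Y|\le n/10$. We call the state
\emph{narrow} if $|A|=t$ and \emph{wide} if $|A|=2t$. Put $q=q_j$ in the narrow
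case and $q=2q_j-2s$ in the wide case, and define a monotone function by
\[
  F_{Y,A}(U)=1\iff |U|\ge0.9n\ \text{ and }\
  \big(\,|U\cap Y|\ge T_j\ \text{ or }\ |U\cap A|\ge q\,\big).
\]
With $Z:=[n]\setminus Y$, define for every $F$
\[
  \varphi(F;Y,A):=\min_{w\in K_F}\
  \max\Big\{2^j\max_{i\in Z}w_i,\ \max_{i\in A}w_i\Big\}.
\]
Since $F_{Y,A}(Z)=0$ and $F_{Y,A}(Z\cup A)=1$, we have
$\mu/n\le\varphi(F_{Y,A};Y,A)\le1$.

By the minimax theorem, $\varphi(F;Y,A)$ is the maximum of the concave function
$c\mapsto\min_{K_F}\langle c,w\rangle$ over the simplex
$\{c\in\R_{\ge0}^{Z\cup A}: 2^{-j}c(Z)+c(A)\le1\}$. So Theorem~\ref{thm:ellipsoid}
gives a deterministic procedure that estimates $\varphi(F;Y,A)$ to within
$2^{-n}/(200n)$, using at most $Q=n^{O(1)}$ queries. Let $\hat\varphi(Y,A)$ be its
output on the oracle $F_{Y,A}$. Then $\ln\hat\varphi(Y,A)\in[-n,1]$.

Say that $F'$ \emph{imitates} the state if it agrees with $F_{Y,A}$ on all queries
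of this run. In that case the run on $F'$ is identical, so
\begin{equation}\label{eq:imitate}
  0.99\,\hat\varphi(Y,A)\le\varphi(F';Y,A)\le1.01\,\hat\varphi(Y,A).
\end{equation}
Let $a_j$ and $b_j$ be the expected values of $\ln\hat\varphi$ for a uniformly
random narrow and wide state of level $j$, respectively.

We will use Hoeffding's inequality \cite{Hoe63}. The intersection of a fixed set
$U$ with a uniformly random $t$-subset of a fixed set has size within $s$ of its
mean, except with probability $2e^{-2s^2/t}=2e^{-r/50}$. The queries of a run
depend only on its state. So if, given the state, $F'(U)\ne F_{Y,A}(U)$ requires
such a deviation for each fixed $U$, then $F'$ imitates the state except with
probability $2Qe^{-r/50}=o(1/n)$.

\emph{Part (2): Widening.}
Let $(Y,A')$ be a random wide state of level $j$, and let $A$ be a random half of
$A'$. Then $(Y,A)$ is a uniformly random narrow state. Put
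$F':=F_{Y,A}\vee F_{Y,A'}$.

Given $(Y,A)$, the set $A'\setminus A$ is a uniform $t$-subset of $Y\setminus A$,
which has at least $8rt$ elements. If $F'(U)\ne F_{Y,A}(U)$, then $|U\cap Y|<rt$
and $|U\cap(A'\setminus A)|>q_j-2s\ge0.46t$. The mean of the latter quantity is at
most $t/8$, so this requires a deviation.

Given $(Y,A')$, the inequality $F'(U)\ne F_{Y,A'}(U)$ implies
$|U\cap A'|<2q_j-2s$ and $|U\cap A|\ge q_j$. This requires a deviation as well.

So $F'$ imitates both states except with probability $o(1/n)$. Clearly
$\varphi(F';Y,A)\le\varphi(F';Y,A')$. With \eqref{eq:imitate} we get
\begin{equation}\label{eq:widen}
  a_j\le b_j+\ln(1.01/0.99)+o(1).
\end{equation}

\emph{Part (3): Splitting.}
Let $(Y,A)$ be a random wide state of level $j<r$. Split $A$ at random into halves
$A_1$ and $A_2$, and put $Y_1:=Y\setminus A_2$ and $Y_2:=Y\setminus A_1$. Each
$(Y_i,A_i)$ is a uniformly random narrow state of level $j+1$. Put
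\[
  F':=F_{Y,A}\wedge F_{Y_1,A_1}\wedge F_{Y_2,A_2}.
\]

Given $(Y,A)$, suppose that $F_{Y,A}(U)=1$ and that $|U\cap A_1|$ and
$|U\cap A_2|$ are within $s$ of $|U\cap A|/2$. If $F_{Y_1,A_1}(U)=0$, then
$|U\cap A_1|<q_j-2s$ and $|U\cap Y_1|<T_j-t/2$. It follows that
$|U\cap A|<2q_j-2s$ and $|U\cap A_2|<t/2$, and hence $|U\cap Y|<T_j$. This
contradicts $F_{Y,A}(U)=1$. By symmetry also $F_{Y_2,A_2}(U)=1$, so $F'(U)=1$.

Given $(Y_1,A_1)$, the set $A_2$ is a uniform $t$-subset of $[n]\setminus Y_1$.
Suppose that $F_{Y_1,A_1}(U)=1$. Then $|U|\ge0.9n$, so $|U\cap A_2|$ has mean at
least $8t/9$. Without a deviation, $|U\cap A_2|\ge t/2$. This gives
$F_{Y_2,A_2}(U)=1$. It also gives $F_{Y,A}(U)=1$, because $T_{j+1}+t/2=T_j$ and
$q_{j+1}+t/2\ge2q_j-2s$. The same argument applies given $(Y_2,A_2)$.

So $F'$ imitates all three states except with probability $o(1/n)$. Suppose that
it does. Let $\varphi_i:=\varphi(F';Y_i,A_i)>0$ be attained at $w^i\in K_{F'}$, and
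put
\[
  w:=\frac{\varphi_2w^1+\varphi_1w^2}{\varphi_1+\varphi_2},\qquad
  h:=\frac{\varphi_1\varphi_2}{\varphi_1+\varphi_2}
  \le\frac{\sqrt{\varphi_1\varphi_2}}{2}.
\]
By convexity, $w\in K_{F'}$. The entries of $w^i$ are at most $\varphi_i$ on $A_i$,
and at most $2^{-j-1}\varphi_i$ on $Z$ and on the other half of $A$. Hence the
entries of $w$ are at most $2^{-j}h$ on $Z$ and at most $3h/2$ on $A$. Therefore
$\varphi(F';Y,A)\le\frac34\sqrt{\varphi_1\varphi_2}$. With \eqref{eq:imitate} we
get
\begin{equation}\label{eq:split}
  b_j\le a_{j+1}+\ln(3/4)+\ln(1.01/0.99)+o(1).
\end{equation}

For large $n$, \eqref{eq:widen} and \eqref{eq:split} give $a_j\le a_{j+1}-1/5$ for
all $j<r$. Thus $\ln(0.99\mu/n)\le a_0\le1-r/5$. Since $r=\Omega(n^{1/4})$, the
claim follows.
\end{proof}

\subsection{Large margins and lattice problems}

Theorem~\ref{thm:oracle} is a statement about oracles. For the integer test there
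is also a direct obstruction. Let $p=2\langle a,x\rangle-2b-1$, where $a\in\Z^n$
and $b\in\Z$ have entries of absolute value at most $2^n$. Then $p^2\ge1$ on the
hypercube, and $\sigma_{\R p}=p^2/\|p\|^2$ with $\|p\|\ge1$. By \eqref{eq:refute},
the hierarchy of Corollary~\ref{cor:algebraic} satisfies
$p^2-2^{-n^{O(1)}}\in\cC_1$ for all such $p$.

\begin{proposition}\label{prop:svp}
Suppose that for some tractable hierarchy and some fixed $d$, the cone $\cC_d$
contains all squares of affine functions, and contains $p^2-\mu(n)$ for all $p$ as
above, where $\mu(n)=2^{-n^{o(1)}}$. Then the length of a shortest nonzero vector
in a $k$-dimensional lattice given by $k^{O(1)}$ bits can be approximated within a
factor $2^{k^{o(1)}}$ in polynomial time.
\end{proposition}

\begin{proof}
Let $k\ge2$, let $G$ be the integer Gram matrix of the lattice, and let
$a\in\Z^k\setminus\{0\}$ minimize $G[a]=:\lambda^2$. For $i\in[k]$ put
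$f_i(u):=G^{-1}[u-e_i/2]$. The covering radius of the dual lattice is at most
$k/(2\lambda)$ \cite{Ban93}. So for each $i$ some $u\in\Z^k$ has
$f_i(u)\le k^2/(4\lambda^2)$.

The entries of $a$ and of these points $u$ are less than $2^\ell$ in absolute
value for some $\ell=k^{O(1)}$. Substitute
$u_j=\sum_{l=0}^{\ell}2^lx_{j,l}-2^\ell$, using $n=k(\ell+1)$ Boolean variables,
and let $\beta_i:=(f_i)^{2d}_{\GEN}$. Then $\beta_i\le k^2/(4\lambda^2)$ for all
$i$.

The vector $a$ has an odd entry $a_i$, since otherwise $a/2$ would be shorter.
Then $p:=2\langle a,u\rangle-a_i$ has the form above. By the Cauchy--Schwarz
inequality, $f_i-p^2/(4\lambda^2)$ is a positive semidefinite quadratic form in
$u-e_i/2$, hence a sum of squares of affine functions. So
$\beta_i\ge\mu(n)/(4\lambda^2)$. Approximating $\max_i\beta_i$ therefore determines
$\lambda$ up to a factor $O(k/\sqrt{\mu(n)})=2^{k^{o(1)}}$.
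\end{proof}

Neither obstruction covers parity equations, where
Proposition~\ref{prop:matroid} achieves margin $1$ for systems that span
$\F_2^{n+1}$. We leave the general case open.

\begin{problem}
Is there a tractable hierarchy and a constant $d$ such that
$\sum_ev_e-n^{-O(1)}\in\cC_d$ for every unsatisfiable 3XOR system?
\end{problem}

\end{document}
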